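# RAPSEM at Finitely Many Points: A Short Proof of Consistency and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rank-Preserving Structural Equation Model (RAPSEM) of Morelli, Faleh, and Brandt estimates latent mediation effects in two stages. Its main theorem states that the estimator is consistent and asymptotically normal with a sandwich variance. We give a short proof that includes the first stage. The estimating functions of both stages lie in one finite-dimensional space, so their sample averages are exact weighted sums over finitely many fixed points. Only the weights are random, and the argument needs just the ordinary law of large numbers, the definition of a derivative, and the central limit theorem. The original statement presupposes that its limit variance exists. We make this condition precise and show that it cannot be omitted.

---

Inference about a mediator is difficult when the mediator is both confounded with the outcome and measured with error. Morelli et al. (2025) address the first problem with $G$-estimation (Ten Have et al., 2007; Zheng & Zhou, 2015) and the second with the two-stage method of moments (2SMM) of Wall and Amemiya (2000). Their Theorem 3 gives the limit distribution of the resulting estimator.

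The obstacle to proving it is that every factor score depends on the whole sample, so the second stage averages dependent terms. Morelli et al. (2025) proceed through three theorems. The first treats the measurement parameters by a Glivenko–Cantelli argument, a general consistency theorem, and a Taylor expansion. The second expands the factor scores. The third inserts that expansion into Taylor expansions of the corrected moments.

Related estimators are usually handled by stacking both stages and invoking general estimating equation theory (Newey & McFadden, 1994, Section 6). Recent examples are Faleh et al. (2026) for $G$-estimation with observed variables and Liu et al. (2026) for bias-corrected factor score regression. That theory itself rests on uniform convergence of the estimating functions and their derivatives. Moon (1996) gave a simplified proof for polynomial regression on a single error-prone predictor.

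We instead use interpolation to replace the sample by finitely many fixed points with convergent weights. The interpolation identity is classical linear algebra, and an approximate version has served to speed up computation ("Using interpolation," 2013). Elementary asymptotics on a finite support go back at least to Birch (1964), and Chamberlain (1987) reduced moment problems to finite supports to obtain efficiency bounds. Our contribution is to apply an exact reduction of this kind to both stages of RAPSEM at once. No result of Morelli et al. (2025) and no general theorem on Z-estimators is used.

## 1 Model Formulation

### 1.1 Measurement Model

For subject $i=1,\dots,N$ we observe a binary treatment $R_i$ and indicators $z_i$. We drop the index for a generic subject and write $\mathbb P_Nf=N^{-1}\sum_i f(R_i,z_i)$. Vectors are columns, and $|\cdot|$ is the Euclidean norm.

The latent vector $\eta=(\eta_{\rm pred},\eta_Y)$ consists of the predictors $\eta_{\rm pred}=(\eta_M,\eta_X)$ and the outcome. Each factor has one reference indicator:

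$$z^{\rm free}=\tau+\Lambda\eta+\epsilon^{\rm free},\qquad z^{\rm ref}=\eta+\epsilon^{\rm ref}.\tag{1}$$

The true measurement parameter is $\Upsilon=(\Upsilon_1,\Upsilon_2)$. Here $\Upsilon_1$ lists the free entries of $\tau$, $\Lambda$, and $\operatorname{Var}(\epsilon)$, and $\Upsilon_2$ lists the error moments used in Section 3.2. Candidate values are written $u=(u_1,u_2)\in\mathcal U$, and $\psi_u(z)$ is the estimating function for $\Upsilon$. A dot denotes the derivative in $u$ at $\Upsilon$.

### 1.2 Structural Model

The outcome equation and the $G$-estimation weights are

$$\eta_Y=\xi^\top\alpha+\zeta,\qquad \xi=\big(R,\ \eta_M,\ q_{yx}(\eta_X)\big),\qquad w=\big(a_r,\ a_m,\ q_{yx}(\eta_X)\big),\tag{2}$$

where $a_r=R-\mathrm E[R]$, $a_m=a_r\{\gamma_r+\gamma_{xr}^\top q_{mrx}(\eta_X)\}$, and $q_{yx},q_{mrx}$ are vectors of polynomials. Let $J\ge1$ be the highest total degree in $\eta_{\rm pred}$ among the entries of $\xi$ and $w$. As in the original theorem, the coefficients of $w$ are given. Corollary 1 allows them to be estimated.

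## 2 Assumptions

### Structural Assumption

**Assumption 1 (Orthogonality and Rank).** $\mathrm E[w\zeta]=0$, and $G=\mathrm E[w\xi^\top]$ is nonsingular.

These are the two facts that Morelli et al. (2025) draw from their identifying assumptions. Their mean independence assumption equates $\mathrm E[\zeta\mid R,\eta_X]$ with the conditional mean of the baseline potential outcome error, which is zero by randomization. Their treatment–covariate interaction assumption supplies the rank condition.

### Regularity Assumptions

**Assumption 2 (IID Sampling).** The subjects are independent and identically distributed.

**Assumption 3 (Correct Model Specification).** Equations (1) and (2) hold. The entries of $\psi_u$ are integrable polynomials in $z$ of bounded degree, and $\Upsilon$ is the only zero of $\mathrm E[\psi_u]$ in $\mathcal U$.

**Assumption 4 (Measurement Model Regularity).** $\mathrm E|z|^2<\infty$, and $\Upsilon$ is interior to the compact set $\mathcal U$. Almost surely, $u\mapsto\psi_u(z)$ is continuous and has a derivative at $\Upsilon$. The Jacobian $\Gamma=\mathrm E[\dot\psi]$ is nonsingular, and $\psi_\Upsilon$ has finite variance.

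**Assumption 5 (Measurement Error).** $\epsilon$ is independent of $(R,\eta)$, has mean zero, and satisfies $\mathrm E|\epsilon|^{4J}<\infty$.

**Assumption 6 (Finite Moments).** $\mathrm E|\eta_{\rm pred}|^{4J-2}<\infty$.

Morelli et al. (2025) do not display $\psi$. We have listed the properties that their assumptions and the proof of their Theorem 1 attribute to it. We have also made explicit that $\epsilon$ is independent of $R$, which their definition of the correction uses.

For the usual factor-analytic moment equations, the variance of $\psi_\Upsilon$ is automatically finite (cf. Anderson & Amemiya, 1988). Indeed, suppose an entry is quadratic in $z$ with conditional mean zero given $\eta$. Subtracting that conditional mean shows it to be a linear combination of $1$, $\epsilon_a$, $\eta_a\epsilon_b$, and $\epsilon_a\epsilon_b$, all of which are square integrable.

## 3 Estimation

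### 3.1 First Stage

The estimator $\hat\Upsilon\in\mathcal U$ solves $\mathbb P_N\psi_{\hat\Upsilon}=0$. For $u$ near $\Upsilon$, the factor scores are

$$s_u=z^{\rm ref}-H_u\,p_u,\qquad p_u=z^{\rm free}-\tau_u-\Lambda_uz^{\rm ref}.\tag{3}$$

At the true value, $p=\epsilon^{\rm free}-\Lambda\epsilon^{\rm ref}$ and $H=\operatorname{Cov}(\epsilon^{\rm ref},p)\operatorname{Var}(p)^{-1}$. This is a rational function of $\Upsilon_1$, and $H_u$ is the same function of $u_1$. Thus $s_u$ is affine in $z$, with coefficients that are smooth near $\Upsilon$. Moreover,

$$\tilde\eta:=s_\Upsilon=\eta+e,\qquad e=\epsilon^{\rm ref}-Hp,$$

and $e$ is a linear function of $\epsilon$.

Let $B=\partial s_u/\partial u_1^\top$ at $\Upsilon$. By (3), $ds=H\,d\tau+H\,d\Lambda\,z^{\rm ref}-dH\,p$. In the coordinates $(\tau,\operatorname{vec}\Lambda,\operatorname{vec}H)$, this is the matrix $B_i$ displayed by Morelli et al. (2025). Our proof is the same in either set of coordinates.

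### 3.2 Second Stage

For a polynomial $f(s)$ of degree at most $2J$, define

$$Df(s)=\mathrm E[f(s+e)]-f(s)=\sum_{2\le|\nu|\le2J}\frac{\mathrm E[e^\nu]}{\nu!}\,\partial^\nu f(s),\tag{4}$$

where $\nu$ is a multi-index. With $R$ held fixed, the 2SMM recursion is

$$(M,\ m)=\sum_{j=0}^J(-D)^j\Big[w(R,s)\,\big(\xi(R,s)^\top,\ s_Y\big)\Big].\tag{5}$$

The moments of $e$ that occur here form $\Upsilon_2$, so $M$ and $m$ are polynomials in $(R,s,\Upsilon_2)$. Put $l=m-M\alpha$, and write $M_u,m_u,l_u$ for the values of these polynomials at $(R,s_u,u_2)$. The RAPSEM estimator is

$$\hat\alpha=\hat M^{-1}\hat m,\qquad \hat M=\mathbb P_NM_{\hat\Upsilon},\qquad \hat m=\mathbb P_Nm_{\hat\Upsilon}.$$

Whenever $\hat M$ is invertible,

$$\hat\alpha-\alpha=\hat M^{-1}\,\mathbb P_Nl_{\hat\Upsilon}.\tag{6}$$

## 4 Asymptotic Properties

We begin with the reduction to finitely many points.

**Lemma 1.** *Let $\mathcal F$ be a finite-dimensional vector space of real functions on a set $\mathcal X$. There are points $t_1,\dots,t_n\in\mathcal X$ and functions $v_1,\dots,v_n\in\mathcal F$ such that*

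$$f=\sum_kf(t_k)\,v_k\qquad\text{for all }f\in\mathcal F.\tag{7}$$

*If $(R,z)\in\mathcal X$ almost surely and the members of $\mathcal F$ are integrable, then for all $f\in\mathcal F$*

$$\mathbb P_Nf=\sum_k\pi_{Nk}\,f(t_k),\qquad \mathrm E[f]=\sum_k\pi_k\,f(t_k),\tag{8}$$

*where the weights do not depend on $f$ and $\pi_{Nk}\to\pi_k$ almost surely.*

Next, we define the quantities in the limit variance:

$$\Delta=-\Gamma^{-1}\psi_\Upsilon,\qquad \bar C=\mathrm E[\dot l\,]=\mathrm E\Big[\Big(\tfrac{\partial l}{\partial s^\top}B,\ \ \tfrac{\partial l}{\partial\Upsilon_2^\top}\Big)\Big],\qquad d=l_\Upsilon+\bar C\Delta,\qquad S=\operatorname{Var}(d).$$

The second form of $\bar C$, which is the one in the original theorem, is the chain rule.

The original theorem takes the existence of $\bar C$ and $S$ for granted. To make this precise, we speak of the *integrable case* when $M_u$ and $l_u$ are integrable for all $u$ near $\Upsilon$. For $f\in\{M,l\}$, let $\kappa_f=\sum_{|\nu|\ge1}|\partial^\nu f|$, with derivatives taken in $(s,\Upsilon_2)$ at $(R,\tilde\eta,\Upsilon_2)$.

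**Assumption 7 (Existence of the Limit Variance).** (i) $l_\Upsilon$ has finite variance. (ii) Outside the integrable case, $\mathrm E[\kappa_l(1+|z|)]<\infty$.

We can now state the main result, Theorem 3 of Morelli et al. (2025).

**Theorem 1.** *Under Assumptions 1–6, $\hat\alpha$ is consistent. If Assumption 7 also holds, then*

$$\sqrt N(\hat\alpha-\alpha)=G^{-1}\sqrt N\,\mathbb P_Nd+o_p(1)\ \xrightarrow{d}\ \mathcal N\big(0,\ G^{-1}SG^{-\top}\big).$$

The next result is not needed for Theorem 1. It describes the scope of Assumption 7.

**Proposition 1.** *Let Assumptions 1–6 hold.*

*(a) Assumption 7 is equivalent to the existence of $S$ in each of the following cases:*

- *$J=1$, or more generally $\mathrm E|\eta_Y|^{2J}<\infty$;*
- *the predictor scores in (3) do not involve $\eta_Y$, as when each factor is scored from its own indicators;*
- *$\epsilon$ has a density, as in the Gaussian specification.*

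*(b) Asymptotic normality can fail without (i). It can also fail without (ii), even if $\bar C$ and $S$ exist.*

Finally, the coefficients of the weights may be estimated.

**Corollary 1.** *Let $w=Qw^+$, where $w^+$ is a vector of polynomials in $(R,\eta_X)$ of degree at most $J$ in $\eta_X$, with $\mathrm E[w^+\zeta]=0$. Theorem 1 remains true if $\hat\alpha$ is computed with $\hat Q=Q+O_p(N^{-1/2})$ in place of $Q$.*

When $\mathrm E[\zeta\mid R,\eta_X]=0$, the choice $w^+=(1,R,q_{mrx},Rq_{mrx},q_{yx})$ covers any $\sqrt N$-consistent estimates of $\mathrm E[R]$ and $\gamma$.

The proofs follow in the appendices. Appendices A and B contain the entire proof of Theorem 1.

## 5 Discussion

Identity (8) holds for all $f\in\mathcal F$ at once, so it also holds when $f$ is chosen from the data. This disposes of the dependence among the estimated factor scores. The table shows what is saved.

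| Step | Morelli et al. (2025) | Present proof |
|---|---|---|
| Consistency of $\hat\Upsilon$ | Envelope, uniform law of large numbers, dominated convergence, separation, general Z-estimator theorem | Limit of a finite sum |
| Convergence of $\hat M,\hat m$ | Decomposition and stochastic Taylor expansion | The same limit |
| Expansion of $\hat\Upsilon$ | Stochastic Taylor expansion | Derivative of a finite sum |
| Expansion of the scores | Separate theorem | Chain rule |
| Expansion of $\hat\alpha$ | Stochastic Taylor expansion | The same derivative |

Outside the integrable case, one further inequality discards the nonintegrable terms.

The two familiar shortcuts need stronger hypotheses. Standard stacking theorems require continuous differentiability of $\psi_u$ and integrable envelopes on a neighborhood of $\Upsilon$. The delta method applied to all sample moments requires $4J$ moments of the predictors, whereas the theorem allows $4J-2$.

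The proof also yields the first-stage expansion (Theorem 1 of Morelli et al., 2025) and, in the integrable case, almost sure consistency. The small-sample and ridge modifications of RAPSEM lie outside the original Theorem 3 and are not treated here.

## Appendix A: Proof of Lemma 1

The evaluations $f\mapsto f(t)$, $t\in\mathcal X$, span the dual of $\mathcal F$, because only $f=0$ is annihilated by all of them. Choose a basis of evaluations, at points $t_1,\dots,t_n$, and let $v_1,\dots,v_n$ be the dual basis. This gives (7). Then (8) holds with $\pi_{Nk}=\mathbb P_Nv_k$ and $\pi_k=\mathrm E[v_k]$, and the strong law of large numbers gives $\pi_{Nk}\to\pi_k$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Population moments

Let $Z=1+|\eta_{\rm pred}|+|\epsilon|$. Both $Z^J$ and $\eta_Y=z_Y^{\rm ref}-\epsilon_Y^{\rm ref}$ are square integrable. By (4) and (5), every entry of $M$ and $l$ has the form $P_1(s_{\rm pred})\,s_Y+P_2(s_{\rm pred})$ with $\deg P_1\le J$ and $\deg P_2\le2J$. Hence $M_\Upsilon$, $l_\Upsilon$, $\kappa_M$, and $\kappa_l$ are bounded by a constant times the integrable variable

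$$Z^J|\eta_Y|+Z^{2J}.\tag{9}$$

The operator $D$ lowers degrees by at least two. On polynomials of degree at most $2J$, therefore,

$$(I+D)\sum_{j=0}^J(-D)^j=I-(-D)^{J+1}=I.$$

Since $e$ is independent of $(R,\eta)$, taking the conditional mean given $(R,\eta)$ applies $I+D$ and so undoes the correction (5). Thus

$$\mathrm E[M_\Upsilon]=G,\qquad \mathrm E[l_\Upsilon]=\mathrm E[w\zeta]=0.$$

### B.2 Consistency

Assume the integrable case until B.4. Let $\mathcal X$ be a set of probability one on which $\psi_u$ is continuous in $u$ and differentiable at $\Upsilon$. Let $\mathcal F$ be spanned by the entries of $\psi_u$ for $u\in\mathcal U$ and of $M_u,l_u$ for $u$ near $\Upsilon$. These are integrable polynomials in $(R,z)$ of bounded degree, so Lemma 1 applies.

Fix a sample path on which $\pi_{Nk}\to\pi_k$. If a subsequence of $\hat\Upsilon$ tends to $u$, then along it

$$0=\sum_k\pi_{Nk}\,\psi_{\hat\Upsilon}(t_k)\ \longrightarrow\ \sum_k\pi_k\,\psi_u(t_k)=\mathrm E[\psi_u],$$

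so $u=\Upsilon$. By compactness, $\delta:=\hat\Upsilon-\Upsilon\to0$. The same passage to the limit for $M$ and $l$ gives

$$\hat M\to G,\qquad \mathbb P_Nl_{\hat\Upsilon}\to0.\tag{10}$$

Hence $\hat M$ is eventually invertible, and $\hat\alpha\to\alpha$ by (6).

(If the root $\hat\Upsilon$ exists only with probability tending to one, take all limits along those $N$ for which it exists. The conclusions then hold in probability.)

### B.3 Asymptotic normality

Let $f$ be $\psi$ or $l$. Differentiating (7) in $u$ and then taking expectations gives $\mathrm E[\dot f]=\sum_k\pi_k\dot f(t_k)$. By the definition of the derivative at each of the $n$ points,

$$\mathbb P_Nf_{\hat\Upsilon}-\mathbb P_Nf_\Upsilon=\sum_k\pi_{Nk}\big\{\dot f(t_k)\,\delta+o(|\delta|)\big\}=\mathrm E[\dot f]\,\delta+o(|\delta|).\tag{11}$$

For $f=\psi$, this reads $\delta=\mathbb P_N\Delta+o(|\delta|)$. Hence eventually $|\delta|\le2|\mathbb P_N\Delta|$, which is $O_p(N^{-1/2})$ because $\Delta$ is centered with finite variance. For $f=l$, it then reads

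$$\mathbb P_Nl_{\hat\Upsilon}=\mathbb P_Nl_\Upsilon+\bar C\delta+o(|\delta|)=\mathbb P_Nd+o_p(N^{-1/2}).\tag{12}$$

The vector $d$ is centered with variance $S$. Insert (10) and (12) into (6), and apply the central limit theorem and Slutsky's lemma.

### B.4 Discarding nonintegrable terms

The conclusions about $\delta$ used only $\psi$, so they hold in general. It remains to recover (10) and (12), in probability, outside the integrable case.

Let $h_u=(s_u-\tilde\eta,\ u_2-\Upsilon_2)$. Near $\Upsilon$ we have $|h_u|\le c\,|u-\Upsilon|\,(1+|z|)$. Since $\mathrm E|z|^2<\infty$, we have $N\Pr(|z|>a\sqrt N)\to0$ for every $a>0$, which gives the standard bound $\max_i|z_i|=o_p(\sqrt N)$. Therefore $\rho:=\max_i|h_{\hat\Upsilon,i}|=o_p(1)$.

Multiply out the polynomial $f_u\in\{M_u,l_u\}$ in powers of $h_u$. For $|h_u|\le1$ and $j\ge1$,

$$\big|\text{sum of the terms of degree at least }j\big|\le\kappa_f\,|h_u|^j.$$

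With $j=1$, we obtain $|\mathbb P_Nf_{\hat\Upsilon}-\mathbb P_Nf_\Upsilon|\le\rho\,\mathbb P_N\kappa_f=o_p(1)$. This gives (10), and hence consistency.

With $j=2$ and Assumption 7(ii), the terms of $l_{\hat\Upsilon}$ of degree at least two average to at most

$$c\,\rho\,|\delta|\ \mathbb P_N[\kappa_l(1+|z|)]=o_p(N^{-1/2}).$$

By the same assumption, the remaining terms are integrable polynomials in $(R,z)$. Their sum has the same value and derivative at $\Upsilon$ as $l_u$. Applying (11) to this sum gives $\mathbb P_Nl_{\hat\Upsilon}=\mathbb P_Nd+o_p(N^{-1/2})$. ∎

## Appendix C: Proof of Proposition 1

### C.1 Part (a)

Since $\Delta$ has finite variance, the existence of $S$ implies (i). Conversely, Assumption 7 implies that $\bar C$ and $S$ exist. It remains to show that (ii) adds nothing in the three cases.

In the first case, $|M_u|+|l_u|\le c(1+|z|)^{2J}$, which is integrable. In the second, the bound (9) holds for all $u$ near $\Upsilon$. Both are thus integrable cases.

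In the third case, $e$ has a density because it is a surjective linear image of $\epsilon$. By (i) and Fubini's theorem, the set $\mathcal T$ of shifts $t$ for which $l(R,\eta+t,\Upsilon_2)$ is square integrable has positive Lebesgue measure. Polynomials that agree on $\mathcal T$ are therefore identical. Applying (7) to the polynomials of degree at most $2J$ on $\mathcal T$ gives

$$l(R,\eta+t,\Upsilon_2)=\sum_kl(R,\eta+t_k,\Upsilon_2)\,v_k(t)\qquad\text{for all }t,$$

with $t_k\in\mathcal T$. Differentiate in $t$ and put $t=e$. By Assumption 5, every $s$-derivative of $l$ at $(R,\tilde\eta,\Upsilon_2)$ is square integrable.

Derivatives involving $\Upsilon_2$ are linear combinations of these. Indeed, $l(\cdot,u_2)$ is obtained from $l(\cdot,\Upsilon_2)$ by applying $I+D$ and then the correction for $u_2$, and this is a differential operator in $s$ whose coefficients are polynomials in $u_2$. Hence $\kappa_l$ is square integrable, and the Cauchy–Schwarz inequality gives (ii).

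### C.2 Part (b)

Both examples use the following model. Let $R$ be Bernoulli$(1/2)$, let $X_3$ and $\epsilon_0$ be random signs, and let $\zeta_M$ be standard normal. These variables and the further covariates below are independent. Put

$$\eta_M=RX_3+\zeta_M,\qquad \eta_Y=R+\zeta,\qquad w=(a_r,\ a_rX_3,\ q_{yx}).$$

Then $\alpha=(1,0,0)$, and $G$ is triangular with diagonal $(1/4,\ 1/4,\ \mathrm E[q_{yx}^2])$.

The only free indicator is $z_0=\lambda\eta_Y+\epsilon_0$. Reference indicators are error-free unless stated otherwise, and all measurement parameters except $\lambda$ are known. We take $\psi_u=z_0-\lambda_uz_Y^{\rm ref}$, so that $\delta=\mathbb P_N\epsilon_0/\mathbb P_N\eta_Y$. Assumptions 1–6 hold in both examples. By (6) and (10), it suffices to show that the third entry of $\sqrt N\,\mathbb P_Nl_{\hat\Upsilon}$ is not bounded in probability.

*Without (i).* Let $\Pr(X_1>t)=t^{-3}$ for $t\ge1$, $q_{yx}=X_1$, and $\zeta=\pm X_1$ with an independent sign. Then $J=1$, the scores are exact, and the third entry is $N^{-1/2}\sum_i\pm X_{1i}^2$. Lévy's inequality for independent symmetric summands states that $\Pr(|\sum_iY_i|>t)\ge\frac12\Pr(\max_i|Y_i|>t)$. As $\max_iX_{1i}^2$ is of order $N^{2/3}$, the entry is not bounded in probability.

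*Without (ii).* Let $\Pr(X_1>t)=t^{-18.5}$ for $t\ge1$, let $X_2$ be Bernoulli$(1/2)$, and let $q_{yx}=X_1(X_2^4+4X_2^2)$, so that $J=5$. If $X_2=1$, put $\zeta=0$. If $X_2=0$, put $\zeta=X_1^{18}$ with conditional probability $1/(1+X_1^{18})$ and $\zeta=-1$ otherwise. Then $\zeta$ has conditional mean zero and finite variance.

Give the reference indicator of $X_2$ the error $\sigma+\epsilon_0$, where $\sigma$ is another independent sign. By (3), the estimated score of $X_2$ is $s_2=X_2+\sigma+\delta\eta_Y$. By (5), the corrected third weight is $X_1(s_2^2-1)^2$. This weight and its gradient vanish when $\delta=0$ and $\zeta\ne0$. Hence $l_\Upsilon$ and $\partial l/\partial s^\top$ are square integrable, and $\bar C$ and $S$ exist. The third entry, however, equals

$$N\delta^2\cdot N^{-3/2}\sum_iX_{1i}\,\zeta_i\,\eta_{Yi}^2\,(2\sigma_i+\delta\eta_{Yi})^2 .$$

Here $N\delta^2\xrightarrow{d}4\chi_1^2$. With probability tending to one, the last factor lies in $[1,9]$ for every $i$. The negative summands therefore total $O_p(N)$. Since $\Pr(\zeta>0,\ X_1>t)\ge c\,t^{-36.5}$, some summand exceeds $N^{55/36.6}$ with probability tending to one. As $55/36.6>3/2$, the entry tends to infinity in probability. ∎

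## Appendix D: Proof of Corollary 1

Define $M^+$ and $l^+$ using $w^+$ in place of $w$. Since (5) is linear in the weights, the two averages in (6) become $\hat Q\,\mathbb P_NM^+_{\hat\Upsilon}$ and $\hat Q\,\mathbb P_Nl^+_{\hat\Upsilon}$. The proof of (10) gives $\mathbb P_NM^+_{\hat\Upsilon}=O_p(1)$ and $\mathbb P_Nl^+_{\hat\Upsilon}=o_p(1)$. Replacing $\hat Q$ by $Q$ thus changes the first average by $o_p(1)$ and the second by $o_p(N^{-1/2})$. Neither change affects the conclusions of Theorem 1. ∎
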